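# The Exact Price of Gradual Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift detectors are usually designed for abrupt change, where each window of the stream holds a single concept. Under gradual drift the concepts are interleaved and no window need be pure. We determine how much data this can cost. A stream of $N$ examples is worth $\eta N$ pure examples, where the rate $\eta$ depends only on the interleaving. More precisely, take any level-$\alpha$ test that uses slightly fewer pure examples. Then there is a level-$\alpha$ test on the stream whose power is smaller by at most $O(\alpha^\kappa)$, for all concepts at once. Nothing is assumed about the instance space, the concepts or the given test. The constants do not depend on $N$, and the new test need not know the interleaving. The rate is exact as $\alpha\to0$. For two concepts it has a closed form, which equals $1-1/(2\ln 2)$ for a linear transition. We also find the exact rate between two different gradual drifts. Finally, the conversion cannot be efficient in general. With polynomially many calls to the given test, a linear transition requires almost quadratically more data.

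## 1 Introduction

A detector for concept drift has to decide whether the examples in a stream share one distribution. Most of the theory behind such detectors concerns two samples, one from the old concept and one from the new. Many real transitions are gradual. For a while both concepts produce examples, and the detector is not told which concept produced which example.

Dries and Rückert [5] studied this situation empirically. They let two concepts overlap on an interval in which the mixing probability changes linearly. As the overlap grew, all their detectors degraded to about the same degree, and they concluded that good performance on abrupt drift carries over to gradual drift. They also stressed that no single statistic suits all data. Together, these observations raise a general question. Suppose that some test, however specialized, detects a family of drifts when they are abrupt. Must the same drifts be detectable when they are gradual, and with how much more data?

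For a difference of means the answer is a short calculation. For an arbitrary test it is not clear that any constant factor suffices. A test may depend on exact structure, such as a clause or a parity constraint, so that one misplaced example defeats it. Nor can one first sort the examples by concept, because detection is often possible with far fewer examples than learning.

We show that a constant factor always suffices, and we find its exact worst-case value. That value is attained by a very simple drift, in which the frequency of one rare value changes. No family of concepts, however complex, suffers more from being mixed. For individual methods the answer is different. Some detectors cannot be repaired by any efficient procedure that calls them as a subroutine.

Section 2 reviews earlier work. Section 3 gives the model and the results, and Section 4 evaluates them for the linear overlap of [5]. Section 5 concludes. All proofs are collected in the Appendix.

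## 2 Related Work

Mixtures of an old and a new concept are a standard model of gradual drift, see [5, 10]. In statistics, gradual changes have been analyzed for location models [9], for features of locally stationary processes [21] and for kernel statistics [15]. These studies treat particular statistics or models. Sharp sample sizes for two-sample testing are likewise known for particular classes, such as discrete distributions and smooth densities. We refer to Gerber *et al.* [7] and the references there.

Gradual drift can also be read as noise in the label that says which sample an example belongs to. Bross [3] showed that such noise preserves the level of a test for a $2\times2$ table and lowers its power. For common parametric tests and local alternatives, the efficiency is the squared correlation between the true and the observed label [12]. Our results show that, for binary labels and small levels, this rule is optimistic by at most a factor of two in every testing problem. Label noise is also well understood for classifier induction [1, 18]. Those results need enough data to learn a classifier.

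Our proof builds on the comparison of noisy channels. Körner and Marton [11] compared the images of a set under two channels, and the telescoping sum in Lemma 6.2 comes from that line of work, see [4]. Nair [14] and Geng *et al.* [6] compared binary symmetric-output channels with erasure channels of equal capacity under a uniform input. The symmetric case of formula (3) below corresponds to their comparison. Bounds in the opposite direction are due to Samorodnitsky [17] and to Polyanskiy and Wu [16]. These results concern entropies. The usual passage from entropies to error probabilities loses a term of order at least $\sqrt N$ in the exponent [4, 13], which leaves nothing at levels such as $\alpha=N^{-2}$. We avoid this loss with a change of measure in the style of Tyagi and Watanabe [20], and we pay for it in the sample size instead of the exponent. To handle an unknown interleaving we use a maximal inequality obtained from analyticity, an idea that goes back to Stein [19].

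## 3 Gradual Drift Detection

We are given an arbitrary measurable instance space $\mathcal X$. The *concepts* $P_1,\dots,P_k$, with $k\ge2$, are distributions on $\mathcal X$. A *profile* $\lambda=(\lambda_1,\dots,\lambda_N)$ is a sequence of probability vectors on $\{1,\dots,k\}$. Independently for each position $t$, a hidden label $c_t$ is drawn from $\lambda_t$ and the example $x_t$ is drawn from $P_{c_t}$. The $\lambda_t$ may be point masses, so every fixed interleaving of the concepts is a profile.

Tests may be randomized. A test has *level* $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ whenever its input is i.i.d. from any distribution. We write $\beta_\lambda(\psi)$ for the power of a test $\psi$ on the stream. An *abrupt test* $\phi$ reads $k$ windows of sizes $n_1,\dots,n_k$. We write $\beta_0(\phi)$ for its power when the windows are independent samples from $P_1,\dots,P_k$. Both powers depend on the concepts.

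### 3.1 The Effective Size of a Stream

Let $D$ denote the Kullback-Leibler divergence and put $h(u):=u\ln u-u+1$. For a random probability vector $\Lambda$ whose mean $\pi$ has positive entries, define

$$f_\Lambda(\mu):=\mathbf E\,h\Big(\sum_c \frac{\mu(c)\Lambda(c)}{\pi(c)}\Big),\qquad \eta(\Lambda):=\inf_{\mu\ne\pi}\frac{f_\Lambda(\mu)}{D(\mu\|\pi)}, \tag{1}$$

where $\mu$ ranges over probability vectors.

To apply this to a stream, cut the positions into $J$ nonempty segments. Let $\Lambda$ be the average of the $\lambda_t$ over the segment that contains a uniformly random position. Then $\pi(c)$ is the overall share of concept $c$, and we call $\eta=\eta(\Lambda)$ the *rate* of the profile.

The rate has a simple meaning. Let $W(j|c)$ be the fraction of the expected number of examples of concept $c$ that lies in segment $j$. Then $f_\Lambda(\mu)=D(\mu W\|\pi W)$. So $\eta\in[0,1]$ is the smallest fraction of the information in a hidden label that survives when only the segment is observed.

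**Theorem 3.1** *For all $k$, $J$ and $\varepsilon,p\in(0,1)$ there are constants $C,\kappa>0$ with the following property. Let $N$ positions be cut into $J$ segments, and let $\phi$ be an abrupt test of level $\alpha$ with windows $n_1,\dots,n_k\ge pN$. Then there is a test $\psi$ of level $\alpha$ on the stream such that*

$$\beta_\lambda(\psi)\ \ge\ \beta_0(\phi)-C\alpha^\kappa$$

*for all concepts and for every profile $\lambda$ that satisfies*

$$n_c\le(1-\varepsilon)\,\eta\,N\pi(c)\qquad\text{for all }c. \tag{2}$$

The stream contains about $N\pi(c)$ examples of concept $c$, and each of them counts as $\eta$ pure examples. The test $\psi$ depends neither on the concepts nor on the profile. The constants do not depend on $N$, $\mathcal X$ or $\phi$. The theorem therefore applies in particular to an optimal abrupt test for any class of alternatives, whether or not that test is known explicitly.

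For two concepts and monotone profiles, the segments need no tuning. Averaging over $J$ intervals of nearly equal length changes $\lambda_t$ by at most $2/J$ on average. By Lemma 6.4, $\eta$ is uniformly continuous on the compact set of laws with $\min_c\pi(c)\ge p$. Hence one value $J=J(\varepsilon,p)$ serves all monotone profiles, with $\eta$ computed without any segmentation. A single test then covers every starting point, speed and form of transition that satisfies (2).

The proof never estimates the hidden labels. It fixes the pooled examples and considers all labelings on which $\phi$ would reject if it saw a random subset of the labels. It then shows that one small set of assignments of examples to segments covers the noisy images of all these labelings.

### 3.2 The Rate Is Exact

A *shape* is a measurable map $u\mapsto\lambda_u$ from $[0,1]$ to the probability vectors whose mean $\pi$ has positive entries. It defines a profile for every $N$: position $t$ gets the average of the shape over $[(t-1)/N,t/N]$. We write $f_\lambda$ and $\eta(\lambda)$ for the quantities in (1) with $\Lambda=\lambda_u$ and $u$ uniform.

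**Theorem 3.2** *Fix a shape $\lambda$ and $\gamma>0$, and consider abrupt tests with windows $n_c=\lfloor\gamma N\pi(c)\rfloor$.*

*(i) If $\gamma<\eta(\lambda)$, there are $C,\kappa>0$ such that the following holds for all large $N$. For every abrupt test $\phi$ of level $\alpha$, some level-$\alpha$ test on the stream has power at least $\beta_0(\phi)-C\alpha^\kappa$ for all concepts.*

*(ii) Let $\gamma>\eta(\lambda)$, and let $\alpha_N\to0$ with $\ln(1/\alpha_N)=o(N)$. Then there are concepts on $\{0,1\}$, depending on $N$, for which abrupt tests of level $\alpha_N$ have power tending to one, while all tests of level $\alpha_N$ on the stream have power tending to zero.*

Part (ii) holds even for tests that know both the concepts and the profile. So the lack of this knowledge in Theorem 3.1 costs nothing in the worst-case rate.

### 3.3 Two Concepts

For $k=2$ we identify a probability vector with the weight of the new concept. Let

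$$r^2:=\frac{\operatorname{Var}\Lambda}{\pi(1-\pi)}$$

be the squared correlation between the hidden label and its mixing probability.

**Theorem 3.3** *For two concepts,*

$$\eta=1-\max\left\{\frac{\mathbf E[\Lambda\ln\Lambda]}{\pi\ln\pi},\ \frac{\mathbf E[(1-\Lambda)\ln(1-\Lambda)]}{(1-\pi)\ln(1-\pi)}\right\}, \tag{3}$$

*and $r^2/2\le\eta\le r^2$. If $\Lambda$ and $1-\Lambda$ have the same law, then $\eta=1-\mathbf E\,H_2(\Lambda)$, where $H_2$ is the binary entropy in bits. In that case, moreover, $f_\Lambda(\mu)\le r^2D(\mu\|\pi)$ for all $\mu$, and $r^2\le(2\ln2)\,\eta$.*

Formula (3) says that the infimum in (1) is attained at $\mu=0$ or $\mu=1$. In the proof of Theorem 3.2(ii), this corresponds to a rare value that one concept produces and the other never does. A clause that starts to be violated, as in the CNF test of [5], is a drift of this kind.

The constants in Theorem 3.1 depend on $p$, and so they deteriorate when the rate is small. For two samples with known mixing weights this can be avoided, at the price of a constant factor.

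**Theorem 3.4** *Suppose that a test of level $1/4$ with two windows of size $n$ has power at least $3/4$ for every pair $(P,Q)$ in some class. Let $a_1\ne a_2$ lie in $[0,1]$. Then there is a test of level $1/4$ that has power at least $3/4$ for every pair in the class, given*

$$m\ \ge\ \frac{4000\,n}{(a_1-a_2)^2}$$

*examples from each of $(1-a_1)P+a_1Q$ and $(1-a_2)P+a_2Q$.*

Thus every upper bound for two-sample testing at constant error transfers to mutually contaminated samples, with an absolute constant.

### 3.4 Comparing Two Gradual Drifts

The same method compares two shapes with each other. Here it is natural to let time be random, as in [8]. A *time-stamped stream* of shape $\lambda$ consists of i.i.d. pairs $(u_i,x_i)$, where $u_i$ is uniform on $[0,1]$ and $x_i$ is drawn from $\sum_c\lambda_{u_i}(c)P_c$. The null hypothesis is that all concepts are equal.

Fix levels $\alpha_N\to0$ with $\ln(1/\alpha_N)=o(N)$. We say that $\lambda$ *matches $\lambda'$ at rate $\gamma$* if the following holds on all instance spaces. For all tests $\phi_N$ of level $\alpha_N$ on $\lfloor\gamma N\rfloor$ pairs, there are tests $\psi_N$ of level $\alpha_N$ on $N$ pairs with $\beta_\lambda(\psi_N)\ge\beta_{\lambda'}(\phi_N)-o(1)$, uniformly in the concepts.

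**Theorem 3.5** *Let $\lambda$ and $\lambda'$ be shapes with the same mean. Suppose that $\lambda$ takes finitely many values and that $\lambda'$ is not almost everywhere constant. Put*

$$\gamma^*:=\min\Big\{1,\ \inf_{\mu:\,f_{\lambda'}(\mu)>0}\frac{f_\lambda(\mu)}{f_{\lambda'}(\mu)}\Big\}.$$

*Then $\lambda$ matches $\lambda'$ at every positive rate $\gamma<\gamma^*$ and at no rate $\gamma>\gamma^*$.*

The cap at one arises because an example can help a test even when its time stamp is uninformative.

### 3.5 The Conversion Cannot Be Efficient

The test in Theorem 3.1 is defined through linear programs of exponential size. Some such cost is unavoidable. A *wrapper* is a randomized procedure that reads the stream and evaluates a given abrupt test $\phi$ at most $q$ times, on inputs of its choice. It has no other access to $\phi$, and it must have level $\alpha$ whenever $\phi$ has level $\alpha$.

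**Theorem 3.6** *Consider two concepts, the linear shape $\lambda_u=u$, windows $n_1=n_2=n$ and a level $\alpha\ge4^{-n}$. For every wrapper on $\mathcal X=[0,1]$ and every $\xi>0$, there are an abrupt test $\phi$ of level $\alpha$ and two concepts with $\beta_0(\phi)\ge1-\xi$ for which the wrapper has power at most*

$$\alpha+q\,e^{-n^2/N}+\xi .$$

With $N=O(n)$ the wrapper needs exponentially many calls. With polynomially many calls it needs $N=\Omega(n^2/\log n)$. This is tight up to the logarithm. The first $n$ and the last $n$ examples are all pure with probability at least $1-n^2/N$, so one call suffices when $N\gg n^2$.

## 4 The Linear Overlap

We now evaluate the results for the experiment in [5], where the weight of the new concept rises linearly from zero to one over $\Delta$ positions. The figures are first-order values for small $\alpha$, with all lengths proportional to $N$. We ask three questions.

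1. How many examples does the overlap cost?
2. How early can the drift be detected?
3. Do good methods for abrupt drift remain good?

### 4.1 The Cost of the Overlap

Let the overlap lie in the middle of a window of $N$ positions. Since $\int_0^1 u\ln u\,du=-1/4$, Theorem 3.3 gives

$$\eta N=N-\frac{\Delta}{2\ln2}\approx N-0.721\,\Delta,\qquad r^2N=N-\tfrac23\Delta .$$

The overlap therefore costs at most $0.722\,\Delta$ examples in any detection problem. If the window consists of the overlap alone, then $3.59$ times as much data always suffices, and $3.58$ times does not.

The overlap cannot be much cheaper either. Consider the shape that has pure windows at both ends and an even mixture on $2\Delta/3$ positions in the middle. Its function $f$ is $r^2D(\mu\|\pi)$. By Theorems 3.3 and 3.5, on time-stamped streams it matches the linear overlap at every rate below one. In every problem, then, the overlap lies between erasing the labels of $0.666\,\Delta$ examples and discarding $0.722\,\Delta$ examples.

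### 4.2 Early Detection

Suppose that a long history of the old concept is followed by the first $T\le\Delta$ positions of the overlap. As the history grows, (3) shows that the effective number $\eta N\pi$ of new examples tends to

$$\sum_{t}\big[\lambda_t+(1-\lambda_t)\ln(1-\lambda_t)\big].$$

For $T\ll\Delta$ this is about $T^3/(6\Delta^2)$. A test that needs $n$ new examples after an abrupt change is thus matched after about $(6n\Delta^2)^{1/3}$ steps of a slow overlap.

### 4.3 Existing Methods

By Theorem 3.1, the conclusion of [5] is a general law about what can be detected. By Theorem 3.6, it is not a general law about methods. For some detectors the overlap almost squares the required sample size, even after an arbitrary efficient repair.

## 5 Conclusion

We determined the worst-case price of gradual drift over all detection problems. A stream is worth a fraction $\eta$ of its length in pure examples, for every test and all concepts, and without knowledge of the interleaving. This fraction is exact, and for two concepts it lies within a factor of two of the classical squared correlation. The guarantee is statistical and has no efficient black-box version.

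The results have limits. The constants in Theorem 3.1 come from a compactness argument and are not meant for practical use. Exactness is proved for small levels and for windows proportional to the shares of the concepts. Drifts that leave the set of mixtures of finitely many concepts are not covered. A natural next step is to find out which families of detectors can reach the rate $\eta$ efficiently.

## 6 Appendix: Proofs

We use the chain rule and the joint convexity of $D$, see [4], and the Donsker-Varadhan inequality $\mathbf E_\nu F\le D(\nu\|Q)+\ln\mathbf E_Qe^F$. We also use Chernoff's bound: a sum of independent Bernoulli variables with mean $m$ falls below $(1-\delta)m$ with probability at most $e^{-\delta^2m/2}$. The Rényi divergence is $D_a(Q\|R):=\frac1{a-1}\ln\mathbf E_R(dQ/dR)^a$. Five lemmas precede the proofs of the theorems.

**Lemma 6.1** *Let $dQ/dR\le B$, put $\ell:=1+\ln B$, and let $0<s<1$. If $D(\nu\|Q)<\infty$, then*

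$$D_{1-s}(Q\|R)-\tfrac{1-s}{s}D(\nu\|Q)\ \le\ D(\nu\|R)\ \le\ D_{1+s}(Q\|R)+\tfrac{1+s}{s}D(\nu\|Q). \tag{4}$$

*If $s\ell<1$, then*

$$(1-s\ell)\,D_{1+s}(Q\|R)\ \le\ D(Q\|R)\ \le\ \frac{D_{1-s}(Q\|R)}{1-s\ell}. \tag{5}$$

*Proof.* Let $w=dQ/dR$. We have $D(\nu\|R)=D(\nu\|Q)+\mathbf E_\nu\ln w$. The Donsker-Varadhan inequality with $F=\pm s\ln w$ gives (4).

For $a=\pm s$ put $h_a(u):=\frac{u^{1+a}-1-(1+a)(u-1)}{a(1+a)}$. Both $h_a$ and $h$ vanish at $1$ together with their derivatives, and $h_a''(u)=u^ah''(u)$. Hence $h_s\le B^sh$ and $h_{-s}\ge B^{-s}h$ on $[0,B]$. Since $D_{1+a}=\frac1a\ln\big(1+a(1+a)\mathbf E_Rh_a(w)\big)$ and $\ln(1+v)\le v$, we obtain

$$D_{1+s}\le(1+s)B^sD,\qquad D_{1-s}\ge(1-s)B^{-s}D.$$

Finally, $(1+s)B^s\le e^{s\ell}\le(1-s\ell)^{-1}$ and $(1-s)B^{-s}\ge1-s\ell$. ∎

The next lemma is the core of the paper. Let $\pi$ be a probability vector with positive entries. Let $W$ and $V$ be channels from the labels to a finite set and to a standard Borel space, respectively. In the *ideal model* of size $m$, the quadruples $(c_i,x_i,y_i,z_i)$ are i.i.d. and $c_i$ has law $\pi$. Given $c_i$, the other three are independent with laws $P_{c_i}$, $W(\cdot|c_i)$ and $V(\cdot|c_i)$. For any channel $U$, the density of $\mu U$ with respect to $\pi U$ is at most $1/\min_c\pi(c)$, so Lemma 6.1 applies to such pairs.

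**Lemma 6.2** *Let $0<s<1$ and $0<\theta\le1$, and assume that*

$$D_{1+s}(\mu V\|\pi V)\le\theta\,D_{1-s}(\mu W\|\pi W)\qquad\text{for all }\mu. \tag{6}$$

*Let $\Phi(x,z)\in[0,1]$ have mean at most $\alpha_0$ whenever all concepts are equal. Then for every $\alpha_1\in(0,1)$ there is a function $\Psi(x,y)\in[0,1]$ with two properties. For every $x$, its mean under $y\sim(\pi W)^m$ is at most $\alpha_1$. For all concepts, in the ideal model,*

$$\mathbf E\big[\Phi(x,z)\,(1-\Psi(x,y))\big]\le\big(\alpha_0/\alpha_1^{\theta}\big)^{s/(2+s)}. \tag{7}$$

*Proof.* **Reduction to a prior on the labels.** Fix $x$ and let $a=a(x)$ be the mean of $\Phi(x,z)$ under $z\sim(\pi V)^m$. We claim that some $\Psi(x,\cdot)$ with the first property satisfies

$$\mathbf E[\Phi(x,z)\mid c]\cdot\mathbf E[1-\Psi(x,y)\mid c]\le\big(a/\alpha_1^\theta\big)^{s/(2+s)} \tag{8}$$

for every label sequence $c$. The expectations are over $z$ and $y$ only.

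The claim implies the lemma. The solutions form a polytope whose defining coefficients are measurable in $x$, so its point of least Euclidean norm is a measurable choice. In the ideal model the $x_i$ are i.i.d. from $\sum_c\pi(c)P_c$, so $\mathbf E\,a(x)\le\alpha_0$. Averaging (8) and applying Jensen's inequality gives (7).

The left side of (8) is affine in $\Psi(x,\cdot)$. By the minimax theorem, it suffices to achieve (8) on average over an arbitrary given prior on $c$. Let $\mathbb P$ be the resulting law of $(c,y,z)$, and let $L$ be the density of $\mathbb P_y$ with respect to $(\pi W)^m$. Put $\Psi:=\mathbf I[L(y)>1/\alpha_1]$. It has the first property by Markov's inequality. We must bound $b:=\mathbf E_{\mathbb P}[\Phi(1-\Psi)]$, and we may assume $b>0$, which forces $a>0$.

**Change of measure.** Let $\mathbb Q$ have density $\Phi(1-\Psi)/b$ with respect to $\mathbb P$. Since $\Psi$ is an indicator,

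$$K:=D(\mathbb Q\|\mathbb P)=\mathbf E_{\mathbb Q}\ln\Phi+\ln\tfrac1b\le\ln\tfrac1b .$$

Put $D_y:=D(\mathbb Q_y\|(\pi W)^m)$ and $D_z:=D(\mathbb Q_z\|(\pi V)^m)$. The density of $\mathbb Q_y$ with respect to $(\pi W)^m$ is at most $1/(\alpha_1b)$. This, and the Donsker-Varadhan inequality with $F=\ln\Phi$, give

$$D_y\le\ln\tfrac1{\alpha_1}+\ln\tfrac1b,\qquad D_z\ge\ln\tfrac1a+K-\ln\tfrac1b. \tag{9}$$

We show below that

$$D_z\le\theta D_y+\tfrac2sK. \tag{10}$$

Together, (9) and (10) yield

$$\ln\tfrac1a\le\theta\ln\tfrac1{\alpha_1}+2\ln\tfrac1b+\big(\tfrac2s-1\big)K\le\theta\ln\tfrac1{\alpha_1}+\tfrac{2+s}{s}\ln\tfrac1b .$$

This is the required bound on $b$.

**Proof of (10).** All laws and expectations now refer to $\mathbb Q$. Its densities with respect to the reference measures are bounded, so all divergences below have finite mean. Obtain $y'$ from $y$ by keeping each coordinate with probability $\theta$ and blanking it otherwise, using independent coins. Let $R$ be the law of a $\pi W$-distributed symbol after the same blanking. Define

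$$H_t:=D\big(\text{law of }(y'_{\le t},z_{>t})\ \big\|\ R^t\times(\pi V)^{m-t}\big).$$

Then $H_0=D_z$. If $S$ is the set of kept coordinates, the chain rule and convexity give Shearer's inequality

$$H_m=\mathbf E\sum_{t\in S}D\big(\mathbb Q_{y_t|y_{S\cap[1,t)}}\|\pi W\big)\le\theta\sum_t\mathbf E\,D\big(\mathbb Q_{y_t|y_{<t}}\|\pi W\big)=\theta D_y .$$

Let $\mu_t$, $\nu_t^y$ and $\nu_t^z$ be the conditional laws of $c_t$, $y_t$ and $z_t$ given $(y'_{<t},z_{>t})$. By the chain rule,

$$H_{t-1}-H_t=\mathbf E\big[D(\nu_t^z\|\pi V)-\theta D(\nu_t^y\|\pi W)\big].$$

Apply the upper bound in (4) with $Q=\mu_tV$ and the lower bound with $Q=\mu_tW$. By (6), the two Rényi terms add up to at most zero. Therefore

$$H_{t-1}-H_t\le\tfrac{1+s}s\,\mathbf E\,D(\nu_t^z\|\mu_tV)+\tfrac{1-s}s\,\mathbf E\,D(\nu_t^y\|\mu_tW). \tag{11}$$

The variables $(c,y,z_{>t})$ and the independent coins determine $(y'_{<t},z_{>t})$. Joint convexity and the chain rule thus give

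$$\sum_t\mathbf E\,D(\nu^z_t\|\mu_tV)\le\sum_t\mathbf E\,D\big(\mathbb Q_{z_t|c,y,z_{>t}}\|V(\cdot|c_t)\big)=\mathbf E\,D\big(\mathbb Q_{z|c,y}\|\mathbb P_{z|c,y}\big)\le K.$$

Conditioning on $(c,z,y_{<t})$ instead gives $\sum_t\mathbf E\,D(\nu_t^y\|\mu_tW)\le K$. Summing (11) over $t$ proves (10). ∎

The third lemma lets a test try all ways of reassigning examples to segments, at a cost that does not depend on the number of examples.

**Lemma 6.3** *Let $R$ and $\tilde R$ be positive probability vectors on $\{1,\dots,J\}$ and $\{0,\dots,J\}$, and let $0<\sigma<1$. Let $\mathcal M$ be the set of stochastic matrices $M$ with $RM=\tilde R$ and all entries at least $\sigma$. For a real function $G$ on $\{0,\dots,J\}^m$, let $g_M(y)$ be the mean of $G$ after each $y_i$ is passed independently through $M$. Then*

$$\mathbf E_{R^m}\sup_{M\in\mathcal M}g_M^2\le\sigma^{-2J^2}\,\mathbf E_{\tilde R^m}G^2,$$

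*where an empty supremum is zero.*

*Proof.* A stochastic matrix with $RM=\tilde R$ is a contraction from $L^2(\tilde R)$ to $L^2(R)$ that preserves constants and means. So it has the form $1\oplus B$, where $B$ acts on functions of mean zero. Each $M\in\mathcal M$ equals $(1-\sigma)M_0+\sigma\mathbf 1\tilde R$ for another such matrix $M_0$. Hence $\|B\|\le1-\sigma$.

Let $\mathbb B$ be the operator-norm unit ball in the space of complex operators $B$. This space has complex dimension at most $J^2$. For $B\in\mathbb B$ put $g_B:=(1\oplus B)^{\otimes m}G$. Then $\|g_B\|_2\le\|G\|_2$, and $g_B(y)$ is a polynomial in $B$.

The ball $\mathbb B$ is invariant under multiplication by complex numbers of modulus one. So a polynomial's value at $B$ equals its average over $B+\sigma\mathbb B$. For $\|B\|\le1-\sigma$, this set lies in $\mathbb B$ and has relative volume at least $\sigma^{2J^2}$. By Jensen's inequality, $|g_B(y)|^2$ is at most $\sigma^{-2J^2}$ times the average of $|g_{B'}(y)|^2$ over $B'\in\mathbb B$. Take the supremum over $B$ and then the mean over $y$. ∎

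**Lemma 6.4** *The rate $\eta(\Lambda)$ is continuous under weak convergence, on the laws whose mean has positive entries.*

*Proof.* Write $h(u)=(u-1)^2\tilde h(u)$, where $\tilde h$ is continuous and positive on $[0,\infty)$. Every $\mu\ne\pi$ has the form $\pi+t(\xi-\pi)$, with $\xi$ on the boundary of the simplex and $0<t\le1$. After cancelling $t^2$, the ratio in (1) becomes

$$\frac{\mathbf E\big[\langle\xi-\pi,\Lambda/\pi\rangle^2\,\tilde h(\langle\mu,\Lambda/\pi\rangle)\big]}{\sum_c\pi(c)^{-1}(\xi(c)-\pi(c))^2\,\tilde h(\mu(c)/\pi(c))}.$$

This is jointly continuous in the law of $\Lambda$, in $\xi$ and in $t\in[0,1]$. Its minimum over the fixed compact set of pairs $(\xi,t)$ is therefore continuous. ∎

**Lemma 6.5** *For $0<\delta\le1/2$, the law $\mathrm{Bin}(n,1-\delta)$ has density at most $1/\delta$ with respect to $\mathrm{Poi}((1-\delta)n)$.*

*Proof.* Let $n\ge1$. The density at $i\le n$ equals $\mathrm{Poi}(\delta n)\{n-i\}/\mathrm{Poi}(n)\{n\}$. The atoms of $\mathrm{Poi}(v)$ are at most $(2ev)^{-1/2}$, see [2]. Stirling's formula gives $\mathrm{Poi}(n)\{n\}\ge1/(e\sqrt n)$. So the density is at most $\sqrt{e/(2\delta)}\le1/\delta$. ∎

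### 6.1 Proof of Theorem 3.1

We may assume that some profile satisfies (2), so that $\sum_cn_c\le N$. Each $P_c$ is at most $k$ times the uniform mixture of the concepts, and hence $\beta_0(\phi)\le k^N\alpha$. If $\alpha\le k^{-2N}$, this is at most $\sqrt\alpha$ and $\psi=0$ will do. Otherwise $e^{-N}\le\alpha^{1/(2\ln k)}$. Error terms that are exponentially small in $N$ can therefore be absorbed in $C\alpha^\kappa$. Put $\delta:=\varepsilon/8$.

**Finitely many targets.** A *table* is a $J\times k$ matrix with nonnegative entries that sum to one. A profile has the table $A(j,c)=\frac1N\sum_{t\in\text{segment }j}\lambda_t(c)$. A table determines the column sums $\pi$, the channel $W(j|c)=A(j,c)/\pi(c)$ and the rate $\eta(A)$. By Lemma 6.4, the rate is continuous on tables with positive column sums. So the set

$$\mathcal S:=\{(A,v):\ p\le v_c\le(1-\varepsilon)\eta(A)\pi(c)\text{ for all }c\}$$

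is compact. It depends only on $k,J,\varepsilon,p$.

Fix a *center* $(A_0,v_0)\in\mathcal S$, and let $\pi_0$ be the column sums of $A_0$. The matrix $A_0$ has rank $k$. Otherwise its channel would map some $\mu\ne\pi_0$ to the same output law as $\pi_0$, and the rate would be zero. Choose a stochastic $J\times J$ matrix $M^*$ with positive entries, so close to the identity that the *target* $A':=(M^*)^TA_0$ satisfies $\eta(A')\ge(1-\delta)\eta(A_0)$. The target has column sums $\pi_0$. Call its row sums $R'$ and its channel $W'$.

For tables $A$ near $A_0$ define

$$M(A):=(1-\delta)\big[M^*+A(A^TA)^{-1}(A'^T-A^TM^*)\big].$$

This matrix is continuous in $A$, equals $(1-\delta)M^*$ at $A_0$, and satisfies

$$M(A)^TA=(1-\delta)A'. \tag{12}$$

Append a column with index $0$, meaning deletion, so that the rows sum to one. On some open neighborhood of the center, all entries of the extended matrix exceed a constant $\sigma>0$, and $(1-\delta)v_c<v_{0,c}$ for all $c$.

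Finitely many of these neighborhoods, say $L$, cover $\mathcal S$. Let $\sigma$ be the smallest of their constants. For some $\zeta>0$, their union contains all pairs within distance $\zeta$ of $\mathcal S$ in the maximum norm.

**The test.** Consider one of the $L$ centers. Let $V$ be the channel that reveals the label with probability $\tau:=(1-\delta)^3\eta(A')$ and outputs a blank otherwise. Then

$$D(\mu V\|\pi_0V)=\tau D(\mu\|\pi_0)\le(1-\delta)^3D(\mu W'\|\pi_0W').$$

By (5), condition (6) holds for $\pi_0,V,W'$ with $s:=\delta/(1+\ln(1/p))$ and $\theta:=1-\delta$.

Let $\Phi(x,z)$ apply $\phi$ to the windows formed by the first $n_c$ examples with $z_i=c$, for $c=1,\dots,k$. If there are too few such examples, let $\Phi=0$. When all concepts are equal, $\Phi$ has mean at most $\alpha$. For every sample size, let $\Psi$ be the function given by Lemma 6.2 with

$$\alpha_1:=\alpha^{1+\delta/2}/C_1,\qquad C_1:=L\,\delta^{-J}\sigma^{-2J^2}.$$

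The test $\psi$ keeps each example of the stream independently with probability $1-\delta$ and shuffles the kept examples. This yields $x_1,\dots,x_m$ with segment numbers $y_1,\dots,y_m$. Let $R$ be the vector of relative segment lengths. For each center, let $\tilde R(0):=\delta$ and $\tilde R(j):=(1-\delta)R'(j)$, and let $\mathcal M$ be as in Lemma 6.3.

For $M\in\mathcal M$, define $g_M(x,y)$ as the mean outcome of the following experiment. Pass each $y_i$ through $M$, delete the examples sent to $0$, and apply $\Psi$ to the rest. The test rejects if $g_M\ge\alpha^{\delta/4}$ for some center and some $M\in\mathcal M$. This event is measurable, because $\mathcal M$ is compact and $g_M$ is continuous in $M$.

**Level.** Under the null hypothesis, $x$ and $y$ are independent given $m$. Suppose first that $m\sim\mathrm{Poi}((1-\delta)N)$ and $y\sim R^m$. Fix $x$, and let $G$ be the function that deletes the examples marked $0$ and applies $\Psi$. Under $\tilde R^m$, the remaining marks are i.i.d. from $R'=\pi_0W'$ given the deleted set. Hence $\mathbf E\,G^2\le\mathbf E\,G\le\alpha_1$.

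By Lemma 6.3 and Markov's inequality, the test then rejects with probability at most $L\sigma^{-2J^2}\alpha_1\alpha^{-\delta/2}=\delta^J\alpha$. The true law of $(m,y)$ differs only in that the $J$ independent segment counts are binomial instead of Poisson. By Lemma 6.5 its density is at most $\delta^{-J}$. So $\psi$ has level $\alpha$.

**Power.** Let the profile satisfy (2) and put $v_c:=n_c/N$. Its table forms, with $v$, a point of $\mathcal S$. Let $A$ be the table of the realized labels. By Hoeffding's inequality, $(A,v)$ lies in the neighborhood of some center, except with probability at most $2Jke^{-2\zeta^2N}$.

Condition on such a label sequence and use this center. Let $M$ be the extended matrix $M(A)$. The row sums of $A$ are $R$, so summing (12) over $c$ shows that $M\in\mathcal M$. Carry out the thinning, the shuffling and the experiment that defines $g_M$. For the analysis, also draw $z_i$ from $V(\cdot|c_i)$ for each surviving example. Evaluate $\Phi$ and $\Psi$ on the survivors.

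By (12), the number of survivors with $z_i=c$ is a sum of independent Bernoulli variables with mean

$$(1-\delta)^2\tau N\pi_0(c)\ge(1-\delta)^6\eta(A_0)N\pi_0(c)\ge\frac{(1-\delta)^7}{1-\varepsilon}\,n_c\ge\frac{n_c}{1-\delta}.$$

If there are enough survivors of each kind, $\phi$ receives independent pure samples. By Chernoff's bound,

$$\mathbf E\,\Phi\ge\beta_0(\phi)-ke^{-\delta^2pN/2}.$$

After the thinning, the counts of the pairs $(j,c)$ are independent with laws $\mathrm{Bin}(NA(j,c),1-\delta)$, and the order is uniform given the counts. Suppose the counts were Poisson with the same means. Then the pairs would form an i.i.d. sequence from $A$ of Poisson length. By (12), the survivors would form an i.i.d. sequence from $A'$ of Poisson length. This is the ideal model, so (7) would apply. By Lemma 6.5, the true law has density at most $\delta^{-Jk}$ with respect to the Poisson version. Since $\alpha/\alpha_1^{1-\delta}\le C_1\alpha^{\delta/2}$, we obtain

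$$\mathbf E[\Phi(1-\Psi)]\le\delta^{-Jk}\big(C_1\alpha^{\delta/2}\big)^{s/(2+s)}.$$

Finally, the test rejects with probability at least

$$\mathbf E\,g_M-\alpha^{\delta/4}=\mathbf E\,\Psi-\alpha^{\delta/4}\ge\mathbf E\,\Phi-\mathbf E[\Phi(1-\Psi)]-\alpha^{\delta/4}.$$

Collecting the error terms proves the theorem. ∎

### 6.2 Proof of Theorem 3.2

(i) The averages of the shape over $J$ equal intervals converge to the shape in $L^1$ as $J\to\infty$. By Lemma 6.4, their rate exceeds $\gamma$ for some $J$. Cut the stream at the positions $\lfloor jN/J\rfloor$. Its table converges to that of the averaged shape. So (2) holds with a fixed $\varepsilon>0$ for all large $N$, and Theorem 3.1 applies with $p=\gamma\min_c\pi(c)/2$.

(ii) Choose $\mu\ne\pi$ and a number $b$ with $f_\lambda(\mu)<b<\gamma D(\mu\|\pi)$. Put $L:=\ln(1/\alpha_N)$ and $\omega:=L/(bN)$, so that $L\to\infty$ and $\omega\to0$. Let $e_c:=\mu(c)/\pi(c)$, and let $P_c$ produce a one with probability $\omega e_c$.

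For the abrupt test, let $\bar e:=\sum_cn_ce_c/\sum_cn_c$, which tends to one. Let $E$ be the product that has one factor $e_c/\bar e$ for every one in window $c$. If the examples are i.i.d. with mean $v$, then

$$\mathbf E\,E=\prod_c(1-v+ve_c/\bar e)^{n_c}\le1$$

by the inequality of arithmetic and geometric means. So rejecting when $\ln E\ge L$ has level $\alpha_N$. Under the chosen concepts, $\ln E$ has mean $(\gamma D(\mu\|\pi)/b+o(1))L$ and variance $O(L)$. By Chebyshev's inequality the power tends to one.

In the stream, $x_t=1$ with probability $\omega w_t$, where $w_t:=\sum_c\lambda_t(c)e_c$ is bounded. Let $Z$ be the log-likelihood ratio of the stream against i.i.d. examples with mean $\omega$. Its $t$-th term has mean $\omega h(w_t)+O(\omega^2)$ and second moment $O(\omega)$. By Jensen's inequality, $\frac1N\sum_th(w_t)\le f_\lambda(\mu)$. So $Z$ has mean at most $(f_\lambda(\mu)/b+o(1))L$ and variance $O(L)$. Fix $b'$ with $f_\lambda(\mu)/b<b'<1$. Every test of level $\alpha_N$ has power at most $\Pr[Z>b'L]+e^{b'L}\alpha_N$, which tends to zero. ∎

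### 6.3 Proof of Theorem 3.3

Put $w_0:=(1-\Lambda)/(1-\pi)$, $w_1:=\Lambda/\pi$ and $w_\mu:=(1-\mu)w_0+\mu w_1$. Let $f(\mu):=\mathbf E\,h(w_\mu)$ and $d(\mu):=D(\mu\|\pi)$. Both functions are continuous on $[0,1]$ and vanish at $\pi$ together with their derivatives. On $(0,1)$ we have $d''=1/(\mu(1-\mu))$ and

$$\rho(\mu):=\frac{f''(\mu)}{d''(\mu)}=\mathbf E\,\frac{\mu(1-\mu)(w_1-w_0)^2}{w_\mu}=1-\mathbf E\,\frac{w_0w_1}{w_\mu}.$$

The last step uses the identity $\mu(1-\mu)(w_1-w_0)^2=w_\mu w_{1-\mu}-w_0w_1$ and $\mathbf E\,w_{1-\mu}=1$. Thus $\rho$ is nonnegative and concave, and $\rho(\pi)=r^2$.

Let $\eta^*:=\min\{f(0)/d(0),f(1)/d(1)\}$, which is the right side of (3). Clearly $\eta\le\eta^*$. For the converse we show that $F:=f-\eta^*d$ is nonnegative. By concavity, the set $I:=\{\rho\ge\eta^*\}$ is an interval. It meets $(0,\pi]$, since otherwise $F$ would be strictly concave there and $F(0)<0$. Likewise it meets $[\pi,1)$, so it contains $\pi$. On $I$ the function $F$ is convex with $F(\pi)=F'(\pi)=0$, hence nonnegative. On each remaining interval it is concave with nonnegative values at both ends. This proves (3).

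Letting $\mu\to\pi$ in (1) gives $\eta\le r^2$. For $\mu\le\pi$, concavity gives $\rho(\mu)\ge r^2\mu/\pi$. Therefore

$$f(0)=\int_0^\pi\frac{\rho(\mu)}{1-\mu}\,d\mu\ge r^2\int_0^\pi\frac{\mu/\pi}{1-\mu}\,d\mu\ge\frac{r^2}2\int_0^\pi\frac{d\mu}{1-\mu}=\frac{r^2}2\,d(0).$$

The second inequality holds because $\mu/\pi$ and $1/(1-\mu)$ are both increasing. Exchanging the concepts gives the same bound at $\mu=1$, so $\eta\ge r^2/2$.

In the symmetric case $\pi=1/2$, and (3) reduces to $1-\mathbf E\,H_2(\Lambda)$. The concave function $\rho$ is then symmetric about $1/2$, so $\rho\le r^2$ and $f\le r^2d$. Pinsker's inequality gives $1-H_2(\Lambda)\ge(2\Lambda-1)^2/(2\ln2)$, and taking means proves the last claim. ∎

### 6.4 Proof of Theorem 3.4

Take a majority vote over $111$ independent runs of the given test. By Hoeffding's inequality, this is an abrupt test $\phi$ with windows of size $111n$, level $10^{-6}$ and power at least $1-10^{-6}$ on the class.

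For $i=1,\dots,m$, toss a fair coin $y_i\in\{1,2\}$ and let $x_i$ be the next unused example of sample $y_i$. This is the ideal model with $\pi=(a_1+a_2)/2$. The density of $\mu W$ with respect to the uniform law $\pi W$ takes the values $1\pm v$, where

$$v=\frac{(\mu-\pi)(a_1-a_2)}{2\pi(1-\pi)}.$$

Since $\frac12(\sqrt{1+v}+\sqrt{1-v})\le1-v^2/8$, we have $D_{1/2}(\mu W\|\pi W)\ge v^2/4$.

Let $V$ reveal the label with probability $\tau:=(a_1-a_2)^2/(16\pi(1-\pi))\le1/4$. The divergence $D_{3/2}$ is at most the $\chi^2$-divergence, so

$$D_{3/2}(\mu V\|\pi V)\le\frac{\tau(\mu-\pi)^2}{\pi(1-\pi)}=\frac{v^2}4 .$$

Thus (6) holds with $s=1/2$ and $\theta=1$.

Define $\Phi$ from $\phi$ as in Section 6.1. Each label is revealed at least $m(a_1-a_2)^2/16\ge250n$ times in expectation. By Chernoff's bound, $\mathbf E\,\Phi\ge1-10^{-6}-2e^{-250/8}$ on the class. Lemma 6.2 with $\alpha_1=1/4$ gives a test of level $1/4$ with power at least $\mathbf E\,\Phi-(4\cdot10^{-6})^{1/5}>3/4$. ∎

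### 6.5 Proof of Theorem 3.5

Let $\gamma<\tau<\gamma^*$. Let $y_i$ record which value $\lambda_{u_i}$ takes, and let $W$ be the resulting channel. On input $c$, let $V$ output with probability $\tau$ a time stamp with density $u\mapsto\lambda'_u(c)/\pi(c)$, and a blank otherwise. Then

$$D(\mu V\|\pi V)=\tau f_{\lambda'}(\mu)\le\frac{\tau}{\gamma^*}D(\mu W\|\pi W).$$

By (5), condition (6) holds with some fixed $s>0$ and $\theta<1$.

In the ideal model of size $N$, the pairs $(z_i,x_i)$ with nonblank $z_i$ form a time-stamped stream of shape $\lambda'$. With probability $1-o(1)$ there are at least $\lfloor\gamma N\rfloor$ of them. Let $\Phi$ apply $\phi_N$ to the first $\lfloor\gamma N\rfloor$ such pairs, and let it be zero if there are too few. Lemma 6.2 with $\alpha_0=\alpha_1=\alpha_N$ gives the required test, because $\alpha_N^{(1-\theta)s/(2+s)}\to0$.

Now let $\gamma>\gamma^*$. Suppose first that $f_\lambda(\mu)<\gamma f_{\lambda'}(\mu)$ for some $\mu$. Repeat the proof of Theorem 3.2(ii) with $f_{\lambda'}(\mu)$ in place of $D(\mu\|\pi)$ and with

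$$E:=\prod_{i:\,x_i=1}\ \sum_c\lambda'_{u_i}(c)\,e_c .$$

Under the null hypothesis $E$ has mean one. Both $\ln E$ and $Z$ are now sums of i.i.d. terms, with the same estimates of mean and variance. So the two powers again tend to one and to zero.

In the remaining case $\gamma>1$. Draw $k$ lists of $N^3$ independent uniform points of $[0,1]$. With probability $1/N$, concept $c$ outputs a *key*, which consists of all the lists. Otherwise it outputs a random entry of list $c$.

If $\phi_N$ sees no key, it accepts. Otherwise it uses the first key to look up the label $c_i$ of each example that occurs in exactly one list. It rejects if $\prod_i\lambda'_{u_i}(c_i)/\pi(c_i)\ge1/\alpha_N$, where the product is over these examples. Under the null hypothesis the time stamps are independent of the examples, so the product has mean one and the level is $\alpha_N$. Under $\lambda'$, the logarithm of each factor has mean $\int D(\lambda'_u\|\pi)\,du>0$. By the law of large numbers, the power tends to $1-e^{-\gamma}$, uniformly over disjoint lists.

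A stream of size $N$ contains no key and repeats no list index with probability $1/e-o(1)$. Given this event, and averaged over the lists, its examples are i.i.d. uniform and independent of the time stamps. So every test of level $\alpha_N$ has power at most $1-1/e+o(1)$ for some disjoint lists. Since $\gamma>1$, this falls short of $1-e^{-\gamma}$. ∎

### 6.6 Proof of Theorem 3.6

Draw two lists $S_1,S_2$ of $M$ independent uniform points of $[0,1]$, and let $P_c$ be uniform on $S_c$. Almost surely all entries are distinct. Let $\phi$ reject exactly when its $2n$ inputs are distinct, the first window lies in $S_1$ and the second lies in $S_2$. For i.i.d. inputs from any law $R$, this has probability at most $(R(S_1)R(S_2))^n\le4^{-n}\le\alpha$. Moreover, $\beta_0(\phi)\ge1-n^2/M$.

Generate $x_t$ as entry $i_t$ of list $S_{c_t}$, with independent uniform indices $i_t$. Condition on the indices being distinct, which fails with probability at most $N^2/M$. Averaged over the lists, the stream is then i.i.d. uniform. It is independent of the hidden labels and of the unused list entries.

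Run the wrapper on this stream with the zero test in place of $\phi$. It rejects with probability at most $\alpha$, and its queries are independent of the hidden labels and the unused entries. Almost surely, $\phi$ does not reject a query that contains a point outside the stream. For $\phi$ to reject any other query, $n$ specified positions must carry the old label and $n$ others the new label. Since $\lambda_t=(t-\frac12)/N$, this has probability at most

$$\prod_{t=1}^n\Big(1-\frac{t-1/2}{N}\Big)^2\le e^{-n^2/N}.$$

If $\phi$ rejects none of the at most $q$ queries, the run with $\phi$ is identical to the run with the zero test. So the wrapper's power, averaged over the lists, is at most $\alpha+qe^{-n^2/N}+N^2/M$. Choose $M$ large, and then fix lists on which the power does not exceed this average. ∎
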